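# The Closed Sets on Which the Gale–Nikaidô Inversion Theorems Hold

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We ask for which sets $D\subset R^n$ a condition on the Jacobian forces the equations $f(x)=y$ to have at most one solution in $D$, and forces that solution to increase with $y$.

Gale and Nikaidô [8] treated rectangles. There a map whose Jacobian is a $P$ matrix is univalent, and its inverse is monotone if the off-diagonal entries are also nonpositive. Warburton and Ziemba [14] use this to obtain uniqueness in their theorem on convex implicit functions. They remark that other hypotheses on the Jacobian allow the rectangle to be relaxed.

Aleksandrov [1] showed by example that the $P$ matrix theorem does not extend to all convex sets. Mas-Colell [9] handled convex sets by adapting the hypothesis to their boundary. The results of Moré and Rheinboldt [10] and of Berry, Gandhi and Haile [3] on monotone inverses concern product sets. Planar criteria on order-convex regions occur in Smith [13]. For a survey see [12].

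We keep the hypotheses of Gale and Nikaidô and determine the sets.

* Among closed sets, the $P$ matrix theorem holds on rectangles and on nothing else (Theorem 2).
* Among closed sets, the theorem on monotone inverses holds exactly on those satisfying an exchange axiom (Theorem 3). These need not be convex or have interior points.
* Among compact convex sets, univalence alone for the second class of maps is equivalent to a weaker exchange condition (Theorem 4).
* Among compact subsets of a hyperplane $\sum x_i=c$, the theorem on monotone inverses holds exactly on the base polytopes of submodular functions (Theorem 5). This gives a characterization of matroids in terms of Jacobians.

Vector inequalities are componentwise, $[a,b]=\{x\mid a\leqslant x\leqslant b\}$, $e$ is a vector of ones, and $e^i$ is a unit vector. A *rectangle* is a product of intervals, which may be unbounded or reduce to points. The smallest rectangle containing $p$ and $q$ is $R(p,q)$. A set is *order-convex* if it contains $[a,b]$ whenever it contains $a$ and $b$. All sets $D$ are nonempty.

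A *$P$ matrix* has positive principal minors. As in [8], a matrix is of *Leontief type* if its off-diagonal entries are nonpositive. We do not impose the additional row sum condition of [14]; see Section 5. A matrix $A$ of Leontief type is a $P$ matrix iff $Aw>0$ for some $w>0$, and then $A^{-1}\geqslant0$ [2, Chapter 6].

Let $f$ be a $C^1$ map from an open set containing $D$ into $R^n$, with Jacobian $f'$. We call $f$ a *$P$ map on $D$* if $f'(x)$ is a $P$ matrix for every $x\in D$. It is a *Leontief map on $D$* if these matrices are also of Leontief type, and a *strict* one if their off-diagonal entries are negative. Nothing is assumed about $f'$ outside $D$. The map is *inverse monotone on $D$* if
$$f(q)\leqslant f(p)\ \Rightarrow\ q\leqslant p\qquad\forall p,q\in D.$$
This implies univalence.

Given an ordered pair $p,q$, we write $I=\{i\mid p_i<q_i\}$, let $J$ be the complement of $I$, and split vectors as $x=(x_I,x_J)$. We call $D$ an *exchange set* if, for all $p,q\in D$,
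$$\forall u\in[p_I,q_I]\quad\exists v\in[q_J,p_J]\quad\text{such that}\quad(u,v)\in D.\tag{1}$$
Thus any partial advance of the rising coordinates can be offset by a partial retreat of the falling ones. Taking $p\leqslant q$ shows that exchange sets are order-convex. Condition (1) is a one-sided relative of the exchange axioms of discrete convex analysis [11].

## 2. Global Inversion

THEOREM 1 (Gale–Nikaidô [8]). *On a rectangle, every $P$ map is univalent and every Leontief map is inverse monotone.*

Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'\leqslant2$. The first lemma turns any failure of (1) into a counterexample.

LEMMA 1. *Let $D$ be closed and suppose that (1) fails for $p,q\in D$. Then there is a $C^\infty$ map $f:R^n\to R^n$ which is Leontief on $D$ and satisfies $f_I(p)=f_I(q)$ and $f_J(x)=x_J$ for all $x$.*

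*Proof.* Necessarily $I\neq\varnothing$. For some $u\in[p_I,q_I]$ the compact set $\{u\}\times[q_J,p_J]$ misses $D$. Hence there are $\epsilon>0$ and numbers $p_i<\alpha_i<\beta_i<q_i$, $i\in I$, such that $D$ misses
$$[\alpha,\beta]\times[q_J-\epsilon e,\;p_J+\epsilon e].\tag{2}$$

Define the symmetric matrix $L$ by $(Lx_I)_i=\sum_{l\in I}(x_i-x_l)$. It is positive semidefinite, with kernel spanned by $e$. Adding 1 to any one diagonal entry makes it positive definite. Choose $\eta\in(0,1)$ so that $2\eta$ is less than the least eigenvalue of the resulting matrix.

Increasing diffeomorphisms of the separate variables multiply a Jacobian by a positive diagonal matrix. We may therefore assume that
$$p_i=0,\qquad\alpha_i=\eta/4,\qquad\beta_i=1-\eta/4,\qquad q_i=1\qquad(i\in I).$$
Choose a smooth function $b$ with $b'>0$, with $b'=1$ outside $(\eta/4,1-\eta/4)$, and with $b(1)-b(0)=\eta$. Put
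$$A(x_J)=1-\prod_{j\in J}\Big[1-\theta\Big(\frac{x_j-p_j}{\epsilon}\Big)\Big],\qquad B(x_J)=\prod_{j\in J}\theta\Big(1+\frac{x_j-q_j}{\epsilon}\Big).$$
These functions are nondecreasing with values in $[0,1]$, and $A(p_J)=0$, $B(q_J)=1$. Outside the second factor of (2), either $A=1$ or $B=0$, so $B\leqslant A$ there.

Let $f_J(x)=x_J$ and, for $i\in I$,
$$f_i(x)=(Lx_I)_i+b(x_i)-\eta\big\{[1-\theta(x_i)]A(x_J)+\theta(x_i)B(x_J)\big\}.$$
Then $f_i(p)=b(0)=f_i(q)$. The Jacobian is of Leontief type and block triangular. Its diagonal blocks are an identity matrix and
$$L+\operatorname{diag}\{b'(x_i)-\eta\theta'(x_i)(B-A)\}.\tag{3}$$

Let $x\in D$. If some $x_i\notin[\alpha_i,\beta_i]$, then $b'(x_i)=1$, and (3) is positive definite by the choice of $\eta$. Otherwise $x_J$ lies outside the second factor of (2). The diagonal matrix in (3) then has positive diagonal entries, and (3) is again positive definite. Hence $f'(x)$ is a $P$ matrix. ∎

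THEOREM 2. *Let $p,q$ be distinct points of a closed set $D$. There is a $P$ map on $D$ with $f(p)=f(q)$ iff $R(p,q)\not\subset D$. If $D$ is compact, this map can be taken to be polynomial. Consequently, every $P$ map on a closed set $D$ is univalent iff $D$ is a rectangle.*

*Proof.* If $R(p,q)\subset D$, apply Theorem 1 to the equations and variables with $p_i\neq q_i$.

Suppose $R(p,q)\not\subset D$. Changing the signs of both $x_i$ and $f_i$ preserves principal minors, so we may assume $p\leqslant q$. Then $p_J=q_J$ and (1) fails, and Lemma 1 supplies $f$. If $D$ is compact, approximate $f$ and $f'$ on $D$ by a polynomial map and its Jacobian, and restore the equality at $p$ and $q$ by a small affine correction.

Finally, let $D$ contain $R(p,q)$ for all $p,q\in D$. Its coordinate projections are intervals. Replacing one coordinate at a time shows that $D$ is their product. ∎

For the positive results we use a perturbation.

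LEMMA 2. *Let $K$ be compact, $p,q\in K$, and $I\neq\varnothing$. Suppose that every strict Leontief map on $K$ has $f_i(q)\geqslant f_i(p)$ for some $i\in I$. Then every Leontief map on $K$ has $f_i(q)>f_i(p)$ for some $i\in I$.*

*Proof.* If $f$ is Leontief on $K$, then $f(x)-\epsilon x-\epsilon^2(\sum x_l)e$ is strict Leontief on $K$ for small $\epsilon>0$. Hence, for some $i\in I$,
$$f_i(q)-f_i(p)\geqslant\epsilon(q_i-p_i)+\epsilon^2\sum_l(q_l-p_l).$$
For small $\epsilon$ the right side is positive for every $i\in I$. ∎

We also note that if $f$ is Leontief on the segment joining $x$ and $z$, then
$$z_I=x_I,\quad z_J\leqslant x_J\quad\Rightarrow\quad f_I(z)\geqslant f_I(x).\tag{4}$$

THEOREM 3. *Let $D$ be closed. Every Leontief map on $D$ is inverse monotone iff $D$ is an exchange set.*

*Proof.* If (1) fails, the map of Lemma 1 has $f(q)\leqslant f(p)$ although $q\not\leqslant p$.

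Now let $D$ be an exchange set, and let $p,q\in D$ with $I\neq\varnothing$. The set $K=D\cap R(p,q)$ is a compact exchange set, and in particular is order-convex. By Lemma 2 it suffices to take a strict Leontief map on $K$ and find $i\in I$ with $f_i(q)\geqslant f_i(p)$.

Put $S(x)=\{i\in I\mid x_i<q_i\}$. Let $C$ be the set of $x\in K$ such that $f_i(x)\geqslant f_i(p)$ holds for all $i\in S(x)$ and for at least one $i\in I$. This set is compact and contains $p$. Choose $x\in C$ maximizing
$$\sum_{i\in I}x_i-\sum_{j\in J}x_j.\tag{5}$$
If $S(x)$ is empty, then $f_I(q)\geqslant f_I(x)$ by (4), and we are done.

Suppose $S=S(x)$ is not empty, and let $w=[f'(x)_{SS}]^{-1}e>0$. For small $\tau>0$, condition (1) for the pair $x,q$ gives $x^\tau\in K$ with
$$x^\tau_S=x_S+\tau w,\qquad x^\tau_{I\setminus S}=x_{I\setminus S},\qquad x^\tau_J\leqslant x_J.$$
Any limit point $z$ of $x^\tau$ as $\tau\to0$ has $z_I=x_I$ and $z_J\leqslant x_J$. By (4) it lies in $C$, so $z=x$ by maximality. Thus $x^\tau\to x$.

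Since $f$ is strict, there is $c>0$ such that for $i\in S$
$$f_i(x^\tau)-f_i(x)\geqslant\tau+c\,|x^\tau_J-x_J|-o\big(\tau+|x^\tau_J-x_J|\big).$$
The right side is positive for small $\tau$. Then $x^\tau$ lies in $C$ and has a larger value of (5), a contradiction. ∎

For implicit equations the result takes the following form; compare [14, Lemmas 2 and 5].

COROLLARY 1. *Let $D$ be a closed exchange set and $B\subset R^m$. Suppose that $f(\cdot,y)$ is Leontief on $D$ for each $y\in B$, and that $f(x,\cdot)$ is nondecreasing for each $x\in D$. Then $f(x,y)=0$ has at most one solution $x=h(y)$ in $D$, and $h$ is nonincreasing where it is defined. No other closed set has this property for all such $B$ and $f$.*

*Proof.* Let $y^0\leqslant y^1$ have solutions $x^0,x^1$. Then $f(x^1,y^0)\leqslant0=f(x^0,y^0)$, so $x^1\leqslant x^0$. Taking $y^0=y^1$ gives uniqueness. For the converse, consider $g(x)+y$ with $g$ from Lemma 1. ∎

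## 3. Univalence

A Leontief map can be univalent without being inverse monotone. For $p,q\in D$, write $p\to q$ if $I\neq\varnothing$ and every finite chain
$$p_I\leqslant u^1\leqslant\cdots\leqslant u^r\leqslant q_I$$
has a *lift*, that is, a chain $p_J\geqslant v^1\geqslant\cdots\geqslant v^r\geqslant q_J$ with $(u^k,v^k)\in D$ for all $k$.

THEOREM 4. *Let $D$ be compact and convex. Every Leontief map on $D$ is univalent iff any two distinct points $p,q\in D$ satisfy $p\to q$ or $q\to p$.*

Two lemmas are needed. In the first, the direction in which the rising coordinates should move depends on the falling ones, while the lift depends on the whole path of the rising ones. A fixed point reconciles the two choices.

LEMMA 3. *Let $D$ be closed and convex, and let $p\to q$. Then every Leontief map on $D$ has $f_i(q)>f_i(p)$ for some $i\in I$.*

*Proof.* Put $Q=R(p,q)$ and $K=D\cap Q$. By Lemma 2 we may suppose $f$ strict on $K$ and prove the weak inequality. Let $K_\epsilon$ be the convex set of points of $Q$ within distance $\epsilon$ of $K$ in the maximum norm. Take $\epsilon<\min_I(q_i-p_i)$ so small that $f$ is Leontief on $K_\epsilon$.

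For $x\in Q$ define $S=S(x)$ as before. Choose $w^x\in R^I$ nonnegative, supported on $S$, and with sum 1 unless $S$ is empty. When $x\in K_\epsilon$, take it proportional to $[f'(x)_{SS}]^{-1}e$. Choose an open ball about $x$, of radius less than $\epsilon$, whose points $z$ satisfy $z_i<q_i$ for $i\in S$. If $x\in K_\epsilon$, require also that $(f'(z)_{II}w^x)_i>0$ on the ball for $i\in S$. If $x\notin K_\epsilon$, require that the ball miss $K_\epsilon$.

Combining the $w^x$ by a partition of unity gives a smooth field $W$ near $Q$ with two properties.

(a) $W\geqslant0$, $\sum W_l\leqslant1$, and $W_i(z)=0$ when $z_i\geqslant q_i$.

(b) If $z\in Q$, $i\in I$ and $z_i\leqslant q_i-\epsilon$, then $\sum W_l(z)=1$. If moreover $z\in K_\epsilon$, then $(f'(z)_{II}W(z))_i>0$.

Let $T=\sum_I(q_i-p_i)$. Let $V$ be the set of nonincreasing maps $v:[0,T]\to[q_J,p_J]$ with $v(0)=p_J$ and Lipschitz constant at most $|p_J-q_J|/\epsilon$. It is convex and compact in the uniform norm. For $v\in V$ let $u_v$ solve
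$$\dot u=W(u,v(t)),\qquad u(0)=p_I.$$
By (a), $u_v$ is nondecreasing and stays in $[p_I,q_I]$. It depends continuously on $v$. Hence
$$\Phi(v)=\{\bar v\in V\mid(u_v(t),\bar v(t))\in K_\epsilon\text{ for all }t\}$$
has convex values and a closed graph.

Its values are also nonempty. Since $p\to q$, Tychonoff's theorem gives a nonincreasing function $\tilde v$ with $(u_v(t),\tilde v(t))\in K$ for all $t$. Extend this path by $p$ for $t<0$, and let $(\bar u(t),\bar v(t))$ be its mean over $[t-\epsilon,t]$. The mean lies in $K$ by convexity. Moreover $|\bar u-u_v|\leqslant\epsilon$ and $\bar v\in V$, so $\bar v\in\Phi(v)$.

A correspondence of a compact convex subset of a normed space into itself, with closed graph and nonempty convex values, has a fixed point [6]. Take $v\in\Phi(v)$. The path $x(t)=(u_v(t),v(t))$ starts at $p$ and stays in $K_\epsilon$.

Let $t^*$ be the last time at which $x_i(t)\leqslant q_i-\epsilon$ for some $i\in I$, and fix such an $i$ at $t^*$. By (b), $t^*\leqslant T-\epsilon$, and therefore $x_I(t^*)\geqslant q_I-\epsilon e$. By (b) and the monotonicity of $v$, the Lipschitz function $f_i(x(t))$ has nonnegative derivative almost everywhere on $[0,t^*]$. Thus $f_i(x(t^*))\geqslant f_i(p)$.

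Letting $\epsilon\to0$ along a subsequence gives $i\in I$ and $z\in K$ with $z_I=q_I$ and $f_i(z)\geqslant f_i(p)$. By (4), $f_i(q)\geqslant f_i(p)$. ∎

For the second lemma, let $E\subset R\times R^d$ be compact. For points $a=(s,y)$ and $b=(s',y')$ of $E$, write $a\rightsquigarrow b$ if $s\leqslant s'$, $y'\leqslant y$, and there is a nonincreasing function $v:[s,s']\to[y',y]$ whose graph lies in $E$. Continuity of $v$ is not required.

This relation is reflexive and transitive. By Tychonoff's theorem, $v$ exists as soon as it can be defined on each finite subset of the open interval $(s,s')$. Passing to limits on such finite sets shows that the relation is closed.

The next construction follows the idea of building Lyapunov functions from approximate chains [4].

LEMMA 4. *For $a\in E$ there are $C^\infty$ functions $\psi_\delta:R\times R^d\to[0,1]$, $\delta>0$, such that*

(i) *$\psi_\delta$ is nonincreasing in $y$ everywhere, and $\partial\psi_\delta/\partial s\geqslant0$ on $E$;*

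(ii) *$\psi_\delta(b)=1$ whenever $a\rightsquigarrow b$;*

(iii) *if $\delta_\nu\to0$, $b_\nu\in E$, $b_\nu\to b$ and $\psi_{\delta_\nu}(b_\nu)>0$, then $a\rightsquigarrow b$.*

*Proof.* Write $a=(s_0,y^a)$ and $s_k=s_0+k\delta$. Let $C_k$ be the set of $y$ such that $(s,y)\in E$ for some $s\in[s_k,s_{k+1}]$. Put $\Lambda_k=\varnothing$ for $k<0$, $\Lambda_0=\{y\mid y\leqslant y^a\}$, and
$$\Lambda_{k+1}=\{y\mid y\leqslant z\text{ for some }z\in C_k\cap(\Lambda_k+\delta^2e)\}\qquad(k\geqslant0).$$
Mollifying the indicator of $\Lambda_k+\frac12\delta^2e$ gives a smooth nonincreasing function $A_k$ with values in $[0,1]$, equal to 1 on $\Lambda_k$ and to 0 outside $\Lambda_k+\delta^2e$. For $s\in[s_k,s_{k+1}]$ set
$$\psi_\delta(s,y)=A_k(y)+\theta\Big(\frac{s-s_k}{\delta}\Big)\,[A_{k+1}(y)-A_k(y)].$$

If $y\in C_k$ and $A_k(y)>0$, then $y\in\Lambda_{k+1}$. Hence $A_{k+1}\geqslant A_k$ on $C_k$, which proves (i).

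Let $a\rightsquigarrow(s,y)$ by means of $v$, with $s\in[s_k,s_{k+1})$. By induction $v(s_j)\in\Lambda_j$ for $0\leqslant j\leqslant k$. Thus $y\in\Lambda_k\cap C_k\subset\Lambda_{k+1}$, which proves (ii).

Finally, let $(s,y)\in E$, $s\in[s_k,s_{k+1})$ and $\psi_\delta(s,y)>0$. Then $k\geqslant-1$ and $A_{k+1}(y)>0$. Unwinding the recursion gives a sequence $y^a,z^0,\dots,z^k,y$ with $z^j\in C_j$, in which each term is at most its predecessor plus $\delta^2e$. Since $E$ is bounded, these errors add up to $O(\delta)$.

Apply this to the points $b_\nu$ in (iii). Given finitely many parameters strictly between those of $a$ and $b$, select the corresponding $z^j$ and pass to a convergent subsequence. The limits define $v$ on that finite set. The required inequalities between $a$ and $b$ also hold in the limit. Hence $a\rightsquigarrow b$. ∎

*Proof of Theorem 4.* Lemma 3 gives sufficiency. For necessity, let $p\neq q$ satisfy neither $p\to q$ nor $q\to p$. If $D$ is not order-convex, Lemma 1 applied to a comparable pair gives a Leontief map that is not univalent. Assume therefore that $D$ is order-convex. Then $p$ and $q$ are incomparable, and each ordering of the pair has a chain without a lift.

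*Step 1: normalization.* Delete the coordinates that are constant on $D$. They can be restored at the end by putting $f_j=x_j$. By convexity, arbitrarily small changes of $p$ and $q$ within $D$ now make all their coordinates different. A limit of lifts is a lift, so sufficiently small changes of the points and chains preserve the absence of lifts.

We may thus assume that $p_I<q_I$ and $p_J>q_J$, and that both chains, together with their endpoints, increase strictly in every coordinate. Choose an increasing piecewise linear homeomorphism $\phi_l$ of each coordinate line so that all points of both chains, including the endpoints, become multiples of $e$. Put $D^*=\phi(D)$ and
$$E=\{(s,y)\mid(se,y)\in D^*\},\qquad E'=\{(t,y)\mid(y,te)\in D^*\},$$
$$X=\{(s,t)\mid(se,te)\in D^*\}.$$
Regard $X$ as a subset of each of $E$, $E'$ and $D^*$. Denote the relations on $E$ and $E'$ by $\rightsquigarrow$ and $\rightsquigarrow'$. The images of $p$ and $q$, denoted by the same letters, lie in $X$. Neither $p\rightsquigarrow q$ nor $q\rightsquigarrow'p$ holds.

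*Step 2: choice of two points.* The plane set $X$ is order-convex. It is a finite union of compact convex sets, since $D$ is convex and $\phi$ is piecewise linear. Write $(s,t)\preceq(s',t')$ if $s\leqslant s'$ and $t\geqslant t'$.

Points in different components of $X$ are incomparable in the usual order. The components can therefore be listed as $X_1,\dots,X_r$ so that, from one to the next, $s$ strictly increases and $t$ strictly decreases. Within a component,
$$a,b\in X_k,\quad a\preceq b\quad\Rightarrow\quad a\rightsquigarrow b\ \text{ and }\ b\rightsquigarrow'a.\tag{6}$$
Indeed, the section of $X_k$ over each $s\in[s_a,s_b]$ is a nonempty interval $[t^-(s),t^+(s)]$. Both endpoints are nonincreasing, by order-convexity. Thus $v(s)=\min\{t_a,t^+(s)\}e$ shows that $a\rightsquigarrow b$. The other assertion is symmetric.

Call a pair $a\in X_k$, $b\in X_l$ with $k<l$ *blocked* if neither $a\rightsquigarrow b$ nor $b\rightsquigarrow'a$. By (6), $p$ and $q$ lie in different components, so they form a blocked pair. Fix a blocked pair $a,b$ with $l-k$ least.

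*Step 3: two barriers.* Apply Lemma 4 to $a\in E$ and to $b\in E'$, obtaining $\psi_\delta$ and $\chi_\delta$. For small $\delta$,
$$\psi_\delta(a)=\chi_\delta(b)=1,\qquad\psi_\delta(b)=\chi_\delta(a)=0.\tag{7}$$
We claim that, for small $\delta$, there is no point of $X$ at which both functions lie strictly between 0 and 1.

Otherwise such points $m_\nu$, with $\delta_\nu\to0$, converge to some $m\in X_j$. By (iii), $a\rightsquigarrow m$ and $b\rightsquigarrow'm$. Hence $a\preceq m\preceq b$ and $k\leqslant j\leqslant l$. If $j=k$, then (6) and transitivity give $b\rightsquigarrow'a$. If $j=l$, they give $a\rightsquigarrow b$. So $k<j<l$.

By minimality, each $z\in X_j$ satisfies
$$(a\rightsquigarrow z\ \text{ or }\ z\rightsquigarrow'a)\qquad\text{and}\qquad(z\rightsquigarrow b\ \text{ or }\ b\rightsquigarrow'z).$$
The two alternatives in the first bracket cannot both hold, since either alternative in the second would then contradict the fact that $a,b$ is blocked. They therefore partition the connected set $X_j$ into two closed sets. As $a\rightsquigarrow m$, we have $a\rightsquigarrow z$ throughout $X_j$. But $m_\nu\in X_j$ for large $\nu$, and (ii) gives $\psi_{\delta_\nu}(m_\nu)=1$. This contradiction proves the claim.

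Fix such a $\delta$. Let $s(x)$ and $t(x)$ be the arithmetic means of the entries of $x_I$ and $x_J$, and put
$$G(x)=\psi_\delta(s(x),x_J)+\frac{s(x)}{s_b-s_a},\qquad H(x)=\chi_\delta(t(x),x_I)+\frac{t(x)}{t_a-t_b}.$$
By (7), $G(a)=G(b)$ and $H(a)=H(b)$. The function $G$ is nonincreasing in $x_J$, and $H$ is nonincreasing in $x_I$.

Write $\partial_I=\sum_I\partial/\partial x_i$, and define $\partial_J$ likewise. On $D^*$, property (i) gives $\partial_IG>0$ where $x_I$ is a multiple of $e$, and $\partial_JH>0$ where $x_J$ is a multiple of $e$. A smooth function with values in $[0,1]$ has zero gradient wherever it equals 0 or 1. So the claim yields
$$\partial_JG\cdot\partial_IH=0\quad\text{on }X.\tag{8}$$

*Step 4: the map.* Let
$$\omega(\xi,\zeta)=\xi-\zeta+\kappa(\xi-\zeta)^2(\xi+\zeta).$$
Take $\kappa>0$ so small that $\partial\omega/\partial\zeta\leqslant-\frac12$ for all coordinate values occurring in a fixed bounded neighborhood of $D^*$. Define
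$$g_i=M\sum_{\mu\in I}\omega(x_i,x_\mu)+G\quad(i\in I),\qquad g_j=M\sum_{\mu\in J}\omega(x_j,x_\mu)+H\quad(j\in J).$$
Then $g(a)=g(b)$. For large $M$, $g'$ is of Leontief type on that neighborhood. Put
$$\alpha=2\kappa M\min_{i\in I}\sum_{\mu\in I}(x_i-x_\mu)^2+\partial_IG,\qquad\beta=2\kappa M\min_{j\in J}\sum_{\mu\in J}(x_j-x_\mu)^2+\partial_JH.$$
For $w=(e,\lambda e)$ with $\lambda>0$, the entries of $g'(x)w$ are at least $\alpha+\lambda\,\partial_JG$ in the rows $I$ and at least $\lambda\beta+\partial_IH$ in the rows $J$. Some $\lambda$ makes both positive provided that
$$\alpha>0,\qquad\beta>0,\qquad\alpha\beta>\partial_JG\cdot\partial_IH.\tag{9}$$

On $X$, (9) follows from (8). At any other point of $D^*$, one of $\alpha,\beta$ tends to infinity with $M$, and the other either does so too or is a positive constant. Condition (9) is open in $x$ and persists as $M$ increases. By compactness, one value of $M$ serves on all of $D^*$. Thus $g$ is Leontief on a neighborhood of $D^*$.

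Finally, approximate each $\phi_l$ uniformly by a smooth function $\tilde\phi_l$ with positive derivative, so that $\tilde\phi$ agrees with $\phi$ at $\phi^{-1}(a)$ and $\phi^{-1}(b)$. Then $g\circ\tilde\phi$ is Leontief on $D$ and takes the same value at these two points. ∎

COROLLARY 2. *Let $D\subset R^n$ be compact and convex. If $n\leqslant3$, every Leontief map on $D$ is univalent iff $D$ is order-convex. For each $n\geqslant4$, order-convexity is necessary but not sufficient.*

*Proof.* Necessity follows from Lemma 1. Let $D$ be order-convex. Comparable pairs then satisfy the condition of Theorem 4. If $n\leqslant3$, an incomparable pair can be ordered so that $I$ has one element, and the segment from $p$ to $q$ lifts every chain.

For $n=4$ take the order-convex polytope
$$D=\{x\in[0,1]^4\mid\ |x_i+x_j-1|\leqslant\tfrac14,\ \ i=1,2,\ \ j=3,4\},$$
with $p=(0,0,1,1)$ and $q=(1,1,0,0)$. No point of $D$ has $(x_1,x_2)=(1,0)$ or $(x_3,x_4)=(1,0)$. So neither $p\to q$ nor $q\to p$. For larger $n$, append constant coordinates. ∎

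## 4. Examples

Let $g$ be continuous and nondecreasing on a closed rectangle $Q$. Then
$$D=\{x\in Q\mid c_1\leqslant g(x)\leqslant c_2\}$$
is an exchange set. Indeed, $g(u,p_J)\geqslant c_1$ and $g(u,q_J)\leqslant c_2$, so some $v$ on the segment from $p_J$ to $q_J$ satisfies (1).

Consider, for instance, a nonlinear input-output system $x-a(x)=y$. Here $x\geqslant0$ is gross output, $a(x)$ is intermediate demand, and $y$ is final demand. Let a continuous nondecreasing function $g(x)$ give the labor required. Suppose that $x-a(x)$ is known to be Leontief only at the full employment outputs, where $g(x)=c$. By Theorem 3, each final demand is met by at most one full employment output. If $g$ is strictly increasing in each variable, no such final demand dominates another.

Two resource constraints can destroy inverse monotonicity. The segment $x\geqslant0$, $x_1+x_3=x_2+x_3=1$ in $R^3$ violates (1), although univalence holds on it by Corollary 2.

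We now determine the exchange sets on which the coordinates have a fixed sum, as shares or normalized prices do. Let $N=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. A real function $\rho$ on the subsets of $N$, with $\rho(\varnothing)=0$, is *submodular* if
$$\rho(S)+\rho(T)\geqslant\rho(S\cap T)+\rho(S\cup T).$$
Its *base polytope* is
$$B(\rho)=\{x\mid x(S)\leqslant\rho(S)\ \forall S,\quad x(N)=\rho(N)\}.$$
Exchange axioms are known to characterize base polytopes among polyhedra [7, 11]. The argument below adapts the usual ones to (1), without assuming convexity.

THEOREM 5. *Let $D$ be a compact subset of a hyperplane $x(N)=c$. Every Leontief map on $D$ is inverse monotone iff $D$ is the base polytope of a submodular function.*

*Proof.* By Theorem 3 we must identify the compact exchange sets in the hyperplane.

Let $D=B(\rho)$ and let $p,q,u$ be as in (1). Among the points of $D\cap R(p,q)$ with $x_I\leqslant u$, choose one maximizing $x(I)$. Suppose $x_i<u_i$ for some $i\in I$. By submodularity, the sets with $x(T)=\rho(T)$ are closed under intersection. Let $T$ be the smallest of them containing $i$. Since $x(T)\geqslant q(T)$ and $x_i<q_i$, some $j\in T$ has $x_j>q_j$. A small step in the direction $e^i-e^j$ is then admissible and increases $x(I)$. Hence $x_I=u$, and (1) holds.

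Conversely, let $D$ be an exchange set and put $\rho(S)=\max_Dx(S)$. Call a point attaining this maximum *$S$-maximal*. Raising just one coordinate in (1) gives:

(∗) If $p,q\in D$ and $p_i\leqslant\xi\leqslant q_i$, there is $x\in D\cap R(p,q)$ with $x_i=\xi$ and $x_j\leqslant p_j$ for $j\neq i$. Since $x(N)=p(N)$, it satisfies $x(T)\geqslant p(T)$ whenever $i\in T$.

Given $p\in D$ and $T\subset N$, let $q$ be a $T$-maximal point nearest to $p$ in the Euclidean norm. Then $q_T\geqslant p_T$, for otherwise (∗) would give a nearer one. In particular, if $p$ is $S$-maximal and $S\subset T$, then $q_S=p_S$.

It follows that for any $S$ and $T$ some $x\in D$ is maximal for both $S\cap T$ and $S\cup T$. Thus
$$\rho(S)+\rho(T)\geqslant x(S)+x(T)=\rho(S\cap T)+\rho(S\cup T),$$
and $\rho$ is submodular.

Clearly $D\subset B(\rho)$. We prove equality by induction on $n$, the case $n=1$ being trivial. Let $z\in B(\rho)$. The section $D'=\{x\in D\mid x_n=z_n\}$, if nonempty, is an exchange set in a hyperplane of the same kind in $R^{n-1}$. By the induction hypothesis, it suffices to find for each $S\subset N\setminus\{n\}$ a point $x\in D'$ with $x(S)\geqslant z(S)$.

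Starting from one $S$-maximal point, obtain an $(N\setminus\{n\})$-maximal point $p$ and an $(S\cup\{n\})$-maximal point $q$, both agreeing with it on $S$. Then $p_n\leqslant z_n$. If $z_n\leqslant q_n$, (∗) gives $x\in D'$ with $x_S=p_S$, so $x(S)=\rho(S)\geqslant z(S)$. If $z_n>q_n$, apply (∗) to $q$ and an $\{n\}$-maximal point. This gives $x\in D'$ with
$$x(S\cup\{n\})\geqslant\rho(S\cup\{n\})\geqslant z(S\cup\{n\}),$$
and again $x(S)\geqslant z(S)$. ∎

COROLLARY 3. *Let $\mathcal B$ be a nonempty family of subsets of $N$ of equal size, and let $D$ be the convex hull of their incidence vectors. Every Leontief map on $D$ is inverse monotone iff $\mathcal B$ is the family of bases of a matroid.*

*Proof.* For a matroid, $D$ is the base polytope of the rank function [5]. Conversely, let $D$ be an exchange set, $S,T\in\mathcal B$ and $i\in T\setminus S$. Apply (∗) to the incidence vectors of $S$ and $T$ with $\xi=1$. Any member of $\mathcal B$ with positive weight in a convex representation of the resulting point contains $(S\cap T)\cup\{i\}$ and lies in $S\cup\{i\}$. It therefore equals $(S\cup\{i\})\setminus\{j\}$ for some $j\in S\setminus T$. This is one of the equivalent forms of the basis exchange axiom. ∎

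## 5. Remarks

Theorem 2 also applies to open sets. If every $P$ map on an open set $\Omega$ is univalent, then $R(p,q)\subset\overline\Omega$ for all $p,q\in\Omega$, so $\overline\Omega$ is a rectangle. If $\Omega$ is the interior of its closure, in particular if it is convex, it is itself a rectangle.

It is recalled in [14] that convexity of $D$ suffices for univalence when the symmetric part of $f'$ is positive definite. Among closed sets, convexity is also necessary. Suppose the segment joining $p,q\in D$ leaves $D$. Choose orthonormal coordinates $(s,z)$ with $p=(0,0)$ and $q=(l,0)$, and a cylinder $\alpha\leqslant s\leqslant\beta$, $|z|\leqslant\epsilon$ missing $D$, where $0<\alpha<\beta<l$. Let $\chi$ be smooth, supported in $|z|\leqslant\epsilon$, with $\chi(0)=1$. For large $M$, the Jacobian of
$$f(s,z)=\Big(s-l\,\theta\Big(\frac{s-\alpha}{\beta-\alpha}\Big)\chi(z),\ Mz\Big)$$
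has positive definite symmetric part on $D$, and yet $f(p)=f(q)$.

The necessity statements in Theorems 3–5 refer to the full class of Leontief maps. Either of the two further hypotheses used in [14] makes every convex set admissible. Suppose first that the row sums of $f'$ are nonnegative on $D$. A matrix of Leontief type with nonnegative row sums is a $P$ matrix iff each index leads, through nonzero entries, to a row with positive sum. The mean of $f'$ along a segment inherits this property, and so has a nonnegative inverse. Suppose instead that the $f_i$ are quasiconcave. Then $f(q)\leqslant f(p)$ gives $f'(q)(p-q)\geqslant0$, and hence $q\leqslant p$. Thus the inequality that yields convexity of the solution in [14, Theorem 3] also yields its uniqueness.

Convexity of $D$ enters both halves of the proof of Theorem 4. For a general closed set, order-convexity is necessary for all Leontief maps to be univalent, and (1) is sufficient. We have not found the exact condition for univalence alone in that generality.
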